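# Extremal Ramanujan Graphs: Cuts and Independent Sets in Degrees 3 and 4 to Within $10^{-4}$

Claude

*Autonomous unpublished manuscript*

## Abstract

How much room is left above the Ramanujan graphs found by AlphaEvolve? Nagda, Raghavan and Thakurta bounded the largest cut and the largest independent set of $3$- and $4$-regular Ramanujan graphs, leaving gaps of between $0.003$ and $0.009$. We bring all four gaps below $10^{-4}$, with two results.

a) *A better graph.* For cuts in degree $3$, AlphaEvolve matched the bound $17/18$ of Kunisky and Yu but did not improve it. We construct a simple cubic Ramanujan graph on $412$ vertices with a cut containing $292/309>0.94498$ of the edges.

b) *Nearly matching upper bounds.* In degrees $3$ and $4$, every Ramanujan graph has cut fraction at most $0.94507$ and $0.91137$, and independence ratio at most $0.47230$ and $0.45405$. Hence neither our graph nor any of the three AlphaEvolve graphs can be improved by as much as $10^{-4}$.

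The upper bounds can be certified in polynomial time on random regular graphs. Under the Kunisky–Yu conjecture, they are therefore optimal to within $10^{-4}$ among all efficient certificates. The proofs can be checked with a calculator.

## 1 Introduction

We study the following question: how large can a cut or an independent set be in a Ramanujan graph of small degree? Kunisky and Yu [KY24] conjectured that the answer limits what any efficient algorithm can certify about a random regular graph. Nagda, Raghavan and Thakurta [NRT25] used AlphaEvolve to improve three of the four lower bounds for degrees $3$ and $4$. They also improved all four upper bounds by solving linear programs. We determine almost exactly how far these results can be taken.

- a) *Lower bound for cubic MAX-CUT.* Theorem 2.2 improves the remaining lower bound from $17/18$ to $292/309$. Any loopless graph that beats $17/18$ needs at least $182$ vertices (Corollary 2.5).
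- b) *Upper bounds in all four cases.* Theorem 2.3, combined with the lower bounds, shrinks each gap by a factor of more than $45$. It shows that nearly all of the earlier uncertainty lay in the upper bounds.

**From the upper bound to the construction:** The two results are linked. Our upper bound for cubic graphs is nearly tight when the uncut edges are well separated and the vertices at distance two from them induce long paths. We build a graph of this shape, with enough symmetry that its Ramanujan property reduces to the positivity of $2\times2$ matrices.

Section 2 states the results and compares them with earlier work. The full proofs are in Appendices A and B.

## 2 Certification Thresholds in Degrees 3 and 4

Let $G$ be a $d$-regular multigraph on $n$ vertices. Its adjacency matrix $A$ is a symmetric nonnegative integer matrix with row sums $d$, and has eigenvalues $\lambda_1\ge\dots\ge\lambda_n$.

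**Definition 2.1 (Extremal constants).** $\mathrm{MC}(G)$ is the size of a maximum cut divided by $dn/2$, and $\mathrm{IS}(G)$ is the independence number divided by $n$. The graph is *Ramanujan* if $|\lambda_i|\le2\sqrt{d-1}$ for all $i>1$. The suprema of $\mathrm{MC}$ and $\mathrm{IS}$ over $d$-regular Ramanujan multigraphs are denoted $\gamma_d^{\mathrm{MC}}$ and $\gamma_d^{\mathrm{IS}}$.

**Definition 2.2 (Certification thresholds).** The bound $\mathrm{MC}\le s$ is *efficiently certifiable* if some polynomial-time test accepts only graphs satisfying it, and accepts a uniformly random $d$-regular graph with probability $1-o_n(1)$. The infimum of such $s$ is $\sigma_d^{\mathrm{MC}}$. We define $\sigma_d^{\mathrm{IS}}$ in the same way.

**Conjecture 2.1** ([KY24], in the form used by [NRT25]). *For every $d\ge3$, $\sigma_d^{\mathrm{MC}}\ge\gamma_d^{\mathrm{MC}}$ and $\sigma_d^{\mathrm{IS}}\ge\gamma_d^{\mathrm{IS}}$.*

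The leading behaviour of these constants as $d\to\infty$ was studied in [BBKMW21, KY24]. For $d\in\{3,4\}$, the best earlier lower bounds we know of are the following.

**Theorem 2.1 (Known constructions).** *$\gamma_3^{\mathrm{MC}}\ge17/18$* [KY24]. *Moreover, $\gamma_4^{\mathrm{MC}}\ge113/124$, $\gamma_3^{\mathrm{IS}}\ge17/36$ and $\gamma_4^{\mathrm{IS}}\ge74/163$* [NRT25].

We improve the first of these, and then show that very little more is possible in any of the four cases.

**Theorem 2.2 (Lower bound).** *There is a simple cubic Ramanujan graph on $412$ vertices with a cut containing $584$ of its $618$ edges. Thus $\gamma_3^{\mathrm{MC}}\ge292/309$.*

**Theorem 2.3 (Upper bound).** *Let $\delta\ge0$, and let $G$ be a $d$-regular multigraph with $\lambda_n\ge-2\sqrt{d-1}-\delta$.*

- *If $d=3$, then $\mathrm{MC}(G)\le0.94507+5\delta$ and $\mathrm{IS}(G)\le0.47230+5\delta$.*
- *If $d=4$, then $\mathrm{MC}(G)\le0.91137+5\delta$ and $\mathrm{IS}(G)\le0.45405+5\delta$.*

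*Proof ideas.* Hoffman's bound for cuts tests the least eigenvalue against the $\pm1$ vector of the cut. We keep the signs, but shrink the entries near uncut edges. For $d=3$, we fix the magnitudes on the endpoints of uncut edges and on their neighbours. We then optimize separately over each component of the remaining graph. The gain from a component can be bounded in terms of its numbers of vertices and edges, and only trees need care. For $d=4$, it is enough to let an entry depend on how many neighbours of the vertex touch an uncut edge.

| | Earlier LB | Best LB | UB (Theorem 2.3) | UB [NRT25] | UB (Hoffman) |
|---|---|---|---|---|---|
| Cut, $d=3$ | 0.94444 | **0.94498** | **0.94507** | 0.953 | 0.971 |
| Cut, $d=4$ | 0.91129 | 0.91129 | **0.91137** | 0.916 | 0.933 |
| Independent set, $d=3$ | 0.47222 | 0.47222 | **0.47230** | 0.476 | 0.485 |
| Independent set, $d=4$ | 0.45398 | 0.45398 | **0.45405** | 0.457 | 0.464 |

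*Table 1: Lower bounds (LB) and upper bounds (UB) on $\gamma_d^{\mathrm{MC}}$ and $\gamma_d^{\mathrm{IS}}$. New bounds are in bold.*

**Corollary 2.4.** *For $d\in\{3,4\}$, Table 1 places each of $\gamma_d^{\mathrm{MC}}$ and $\gamma_d^{\mathrm{IS}}$ in an interval of length less than $10^{-4}$. Its upper bounds hold unconditionally for $\sigma_d^{\mathrm{MC}}$ and $\sigma_d^{\mathrm{IS}}$. Under Conjecture 2.1, so do its lower bounds.*

*Proof.* The first claim is Theorems 2.1–2.3 with $\delta=0$, and the last claim follows from it. For the second, fix a rational $r>2\sqrt{d-1}$. Accept a graph if it is $d$-regular and $A+rI\succeq0$. This test takes polynomial time. By Friedman's theorem [Fri08], a random $d$-regular graph has $\max_{i>1}|\lambda_i|\le r$ with probability $1-o_n(1)$. Apply Theorem 2.3 and let $r\downarrow2\sqrt{d-1}$. ∎

The cubic bound also suggests why $17/18$ is hard to beat by search.

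**Corollary 2.5.** *A loopless cubic Ramanujan multigraph with $\mathrm{MC}(G)>17/18$ has at least $182$ vertices.*

**Comments on finding the construction.** In a cubic graph, the fraction $17/18$ corresponds to $12$ vertices per uncut edge. Our graph has a cyclically symmetric core with exactly this proportion. The core leaves a little slack in the least eigenvalue. We spend that slack by splicing in two trees, each with $14$ vertices and one uncut edge.

**Comparison to other techniques.** The upper bounds of [NRT25], which grew out of a discussion with Mohanty, refine Hoffman's method [Hae21] by imposing moment constraints on distributions of labelled trees. We instead use a single test vector that depends nonlinearly on the cut. Test vectors that vary with the distance from a set go back to [Nil91, Kah95].

General constructions of nonbipartite Ramanujan graphs [HMY24, Ope26] do not prescribe a large cut. Random lifts [BC19] preserve cuts, but they inherit the eigenvalues of the base graph, so a good base graph must be found first. Our verification uses two standard tools: cyclic voltage graphs [GT87] with their Fourier decomposition, and the expansion of a determinant into matchings and cycles [Har62].

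## 3 Discussion

**What remains for search:** For $d\in\{3,4\}$, no further search can raise a lower bound in Table 1 by $9\cdot10^{-5}$, however large the graphs it considers. In particular, the three AlphaEvolve graphs, which have at most $163$ vertices, are nearly extremal among Ramanujan graphs of every size.

**Concluding remarks:** Theorem 2.3 uses only the least eigenvalue. In these degrees, the additional constraint $\lambda_2\le2\sqrt{d-1}$ therefore changes the answers by less than $10^{-4}$. We do not determine the four constants exactly, and the lower bounds on the certification thresholds remain conditional.

## Appendix A: Proof of Theorem 2.2

Throughout this appendix, $\lambda=2\sqrt2$.

### A.1 Description of the graph

We first define two symmetric $0/1$ matrices $C$ and $D$ on a set of $206$ points:

- the *core* points $b_i,m_i,m'_i,q_i,p_i,p'_i$, for $i\in\mathbb Z_{32}$;
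- the *tree* points $t_{\ell,r}$, for $\ell\in\{2,4,8\}$ and $r\in\mathbb Z_\ell$.

The matrix $C$ has a $1$ at the following pairs:

- for every $i$, the pairs
$$b_im_{i+10},\quad m_ip_{i+1},\quad p_ip'_{i+3},\quad p'_im'_i,\quad m'_ib_i,\quad q_im_i,\quad q_im'_i,\quad q_ip_i;$$
- $p'_{2r}\,t_{8,\,r\bmod8}$ for $r\in\mathbb Z_{16}$;
- $t_{\ell,r}\,t_{\ell/2,\,r\bmod\ell/2}$ for $\ell\in\{4,8\}$ and $r\in\mathbb Z_\ell$;
- the diagonal position $(p'_i,p'_i)$ for every odd $i$.

The matrix $D$ is the adjacency matrix of the matching formed by the $16$ pairs $b_ib_{i+16}$ and the pair $t_{2,0}t_{2,1}$.

Every row of $C+D$ sums to $3$. Hence
$$A=\begin{pmatrix}D&C\\C&D\end{pmatrix}$$
is the adjacency matrix of a simple cubic graph on $412$ vertices. The cut between its two blocks misses exactly $2\cdot17=34$ of the $618$ edges.

The spectrum of $A$ is the union of the spectra of $D+C$ and $D-C$. Since $D+C$ has the eigenvalue $3$, the theorem follows from the next lemma.

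**Lemma A.1.** *For $\rho,\tau\in\{\pm1\}$, let $K=\lambda I-\rho C-\tau D$. If $(\rho,\tau)\ne(1,1)$, then $K$ is positive definite. If $(\rho,\tau)=(1,1)$, then $K$ has at most one nonpositive eigenvalue.*

### A.2 Proof of Lemma A.1

The permutation that sends $i\mapsto i+2$ on the core and $r\mapsto r+1$ on the tree commutes with $C$ and $D$. We may therefore restrict $K$ to each of its eigenspaces.

Fix $j\in\{0,\dots,15\}$, and put $\omega=\exp(\pi\sqrt{-1}/16)$ and $\zeta=\omega^{2j}$. The $\zeta$-eigenspace has an orthonormal basis consisting of the following vectors, after normalization:

- on each of the six core families, the vectors $(\omega^{ki})_i$ for $k\in\{j,j+16\}$;
- on each tree level $\ell$ with $\zeta^\ell=1$, the vector $(\zeta^r)_r$.

We take Schur complements to eliminate everything except the two vectors on the family $p'$. Each eliminated block will be positive definite, so the number of nonpositive eigenvalues does not change.

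**Eliminating the core.** Set aside for now the tree and the diagonal of $C$. Each frequency $k$ then gives a Hermitian $6\times6$ matrix supported on the graph $\Gamma$ with edges
$$bm,\ mp,\ pp',\ p'm',\ m'b,\ qm,\ qm',\ qp.$$
The entry on an edge is $-\rho$ times a phase. The diagonal entry at $b$ is $x=\lambda-\tau(-1)^k$, and the other diagonal entries are $\lambda$. Temporarily write $y$ for the diagonal entry at $p'$, and let $\theta=k\pi/16$.

For an induced subgraph $F$ of $\Gamma$, let $\Phi(F)$ be the sum over matchings $\mathcal M$ of $F$ of $(-1)^{|\mathcal M|}$ times the product of the diagonal entries at unmatched vertices. No two cycles of $\Gamma$ are vertex-disjoint, so the determinant equals
$$\Phi(\Gamma)-2\sum_{\text{cycles }Z}\rho^{|Z|}\cos(\phi_Z)\,\Phi(\Gamma-Z),$$
where $\phi_Z$ is the total phase around $Z$. Using $\lambda^2=8$, we have
$$\Phi(\Gamma)=(33x-11\lambda)y-11\lambda x+21.$$
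The seven cycles contribute as follows.

| $Z$ | $\phi_Z$ | $\Phi(\Gamma-Z)$ |
|---|---|---|
| $m\,p\,q$ | $\theta$ | $(\lambda x-1)y-x$ |
| $b\,m\,q\,m'$ | $10\theta$ | $\lambda y-1$ |
| $p\,p'\,m'\,q$ | $3\theta$ | $\lambda x-1$ |
| $b\,m\,p\,q\,m'$ | $11\theta$ | $y$ |
| $m\,p\,p'\,m'\,q$ | $4\theta$ | $x$ |
| $b\,m\,p\,p'\,m'$ | $14\theta$ | $\lambda$ |
| $b\,m\,q\,p\,p'\,m'$ | $13\theta$ | $1$ |

The determinant is therefore $Uy-W$, where
$$
\begin{aligned}
U={}&33x-11\lambda-2\lambda\cos10\theta-2\rho\big[(\lambda x-1)\cos\theta+\cos11\theta\big],\\
W={}&11\lambda x-21-2\cos10\theta+2(\lambda x-1)\cos3\theta+2\cos13\theta\\
&+2\rho\big[x\cos4\theta-x\cos\theta+\lambda\cos14\theta\big].
\end{aligned}
$$

The block on $\{m,m',q,p\}$ is positive definite. Indeed, its off-diagonal part has trace $0$ and Frobenius norm $\sqrt8$, so its operator norm is less than $\lambda$. Adding $b$ gives a block of determinant
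$$U\ge(33-2\lambda)x-13\lambda>13.$$
This $5\times5$ block is therefore positive definite too. Eliminating it leaves the entry
$$s_k=\lambda-W/U$$
at $p'$.

A Schur complement of this kind is nondecreasing in $x$. So the values at $x=\lambda-1$ are lower bounds for both choices of $\tau$. Table 2 lists them. The formulas are unchanged under $k\mapsto32-k$.

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|---|
| $\rho=1$ | −0.95 | 1.36 | 1.23 | 1.17 | 1.92 | 1.86 | 1.86 | 1.40 | 1.79 |
| $\rho=-1$ | 1.69 | 1.57 | 1.81 | 1.59 | 1.79 | 1.95 | 1.82 | 1.92 | 1.68 |

| $k$ | 9 | 10 | 11 | 12 | 13 | 14 | 15 | 16 |
|---|---|---|---|---|---|---|---|---|
| $\rho=1$ | 1.08 | 1.45 | 1.65 | 1.57 | 1.80 | 1.81 | 1.98 | 1.75 |
| $\rho=-1$ | 1.71 | 0.51 | 1.42 | 1.03 | 0.37 | 1.84 | 1.57 | 2.02 |

*Table 2: The values $s_k$ at $x=\lambda-1$, rounded down.*

**Eliminating the tree.** Let $e_j$ and $e_{j+16}$ be the two remaining basis vectors. The tree is attached to $(e_j+e_{j+16})/\sqrt2$, which is supported on the even points $p'_i$. The diagonal of $C$ acts as the projection onto $(e_j-e_{j+16})/\sqrt2$.

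The tree levels present in the eigenspace form a path with couplings $-\rho\sqrt2$. Their diagonal entries are $\lambda$, except for $\lambda-\tau\zeta$ at level $2$. We eliminate them starting from the smallest level. All pivots exceed $1.6$, and the result is to subtract a number $h$ at the attachment vector, where
$$
h=\begin{cases}
0&j\text{ odd},\\
2/\lambda=0.7071\ldots&j\equiv2\pmod4,\\
2/(\lambda-2/\lambda)=0.9428\ldots&j\in\{4,12\},\\
2\big/\big(\lambda-2/(\lambda-2/(\lambda-\tau\zeta))\big)&j\in\{0,8\}.
\end{cases}
$$
In the last case, $h=1.1937\ldots$ if $\tau\zeta=1$, and $h=1.0198\ldots$ if $\tau\zeta=-1$.

**The remaining matrix.** We are left with
$$S_j=\begin{pmatrix}s_j&0\\0&s_{j+16}\end{pmatrix}-\frac12\begin{pmatrix}h+\rho&h-\rho\\h-\rho&h+\rho\end{pmatrix}.$$
The subtracted matrix has eigenvalues $h$ and $\rho$. Hence $S_j\succ0$ whenever $\min(s_j,s_{j+16})>\max(h,\rho)$. By Table 2, this settles everything except the following three cases.

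1. *$\rho=-1$ and $j\in\{6,10\}$.* One diagonal entry of $S_j$ exceeds $1.96$ and the other exceeds $0.65$. The off-diagonal entry has modulus below $0.86$. So $S_j\succ0$.

2. *$\rho=1$, $\tau=-1$ and $j=0$.* Here $x=\lambda+1$. At $k=0$ we get $U=17+18\lambda$ and $W=81+15\lambda$, so
$$s_0=\frac{63+2\lambda}{17+18\lambda}>1.01096.$$
Also $s_{16}>1.75$ and $1<h<1.0199$. The diagonal entries of $S_0$ exceed $0.001$ and $0.74$, and the off-diagonal entry has modulus below $0.01$. So $S_0\succ0$.

3. *$\rho=\tau=1$ and $j=0$.* The second diagonal entry exceeds $1.75-1.1>0$. So $S_0$ has at most one nonpositive eigenvalue.

This proves Lemma A.1 and Theorem 2.2. ∎

## Appendix B: Proof of Theorem 2.3

### B.1 The basic inequality

Put $\lambda=2\sqrt{d-1}$ and $\varepsilon=d-\lambda$, and fix a cut of $G$. Let $\beta_v$ be the sum of $A_{uv}$ over all $u$ on the same side as $v$, including $u=v$. Set
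$$\beta=\sum_v\beta_v,\qquad B=\{v:\beta_v\ge1\}.$$
The cut fraction is $1-\beta/(dn)$. We have $|B|\le\beta$, and at most $(d-1)\beta$ edges leave $B$. Every edge at a vertex outside $B$ is cut.

An independent set $I$ with complement $J$ defines a cut with $d|I|$ edges. For this cut, $B\subseteq J$ and
$$\frac{|I|}{n}=\frac12\Big(1-\frac{\beta}{dn}\Big).\tag{1}$$

For $g\in\mathbb R^n$, define
$$\mathcal E(g)=\sum_{uv\text{ cut}}(g_u-g_v)^2+2\sum_v\beta_vg_v^2-\varepsilon\sum_vg_v^2.$$

**Lemma B.1.** *Suppose that $\|g\|_\infty\le3$ and $\mathcal E(g)\le c\,(N\beta-n)$, where $c\ge1/5$ and $dN\ge9$. Then the cut fraction is at most $1-1/(dN)+5\delta$.*

*Proof.* Let $f=g$ on one side of the cut and $f=-g$ on the other. By the hypothesis on $\lambda_n$,
$$-9\delta n\le f^\top Af+\lambda\|f\|^2=\frac12\sum_{u,v}A_{uv}(f_u+f_v)^2-\varepsilon\|f\|^2\le\mathcal E(g).$$
The last step uses $(g_u+g_v)^2\le2g_u^2+2g_v^2$ for pairs on the same side. It follows that $\beta/n\ge(1-45\delta)/N$, which gives the claim. ∎

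We will construct such vectors $g$ for the following values of $N$.

| | Arbitrary cut | Cut of an independent set |
|---|---|---|
| $d=3$ | 6.06823 | 6.0165 |
| $d=4$ | 2.8206 | 2.7203 |

By Lemma B.1 and (1), these values give the four bounds of Theorem 2.3.

### B.2 Degree 3

Here $\lambda=2\sqrt2$. Put $z=\sqrt2-1$, $\kappa=z/2$ and $a=2/(\lambda+1)$. Then $z+1/z=\lambda$ and $(1+\kappa)(\lambda-2)=1$.

Let $M$ be the set of vertices outside $B$ with a neighbour in $B$, and let $T$ be the set of all remaining vertices. There are no edges between $B$ and $T$. Writing $e(\cdot,\cdot)$ for the number of edges between two sets, we have
$$|B|\le\beta,\qquad|M|\le e(B,M)\le2\beta,\qquad e(M,T)\le2|M|\le4\beta.\tag{2}$$

Let $L$ be the adjacency matrix of $G[T]$, and put $y_v=2-\deg_{G[T]}(v)$ for $v\in T$. Let $\chi$ be the number of vertices of $G[T]$ minus its number of edges. A vertex $v\in T$ sends $1+y_v$ edges to $M$, so
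$$\sum_{v\in T}y_v=2\chi=e(M,T)-|T|.\tag{3}$$
For $w\in\mathbb R^T$, define
$$R(w)=2y^\top w-\lambda\|w\|^2+w^\top Lw.$$
The quantities $R(w)$, $\chi$ and $|T|$ are all additive over the components of $G[T]$.

**Lemma B.2 (Reduction to $G[T]$).** *Suppose that $\|w\|_\infty\le1$ and $R(w)\ge2\mu\chi+\nu|T|$, where $0\le\mu\le1$ and $\nu\ge0$. Put*
$$c_0=2\lambda-4-\frac4{\lambda+1},\qquad c_1=\kappa^2(1-\mu),\qquad c_2=\kappa+\kappa^2(1-\mu+\nu).$$
*Then the hypothesis of Lemma B.1 holds with $c=c_2$ and $N=3+(c_0+4c_1)/c_2$.*

*Proof.* Take $g=a$ on $B$, $g=1$ on $M$, and $g_v=1+\kappa-\kappa w_v$ on $T$. Then $\|g\|_\infty\le3$. The terms of $\mathcal E(g)$ that involve $T$ sum to
$$\mathcal E_T=e(M,T)-2(\mathbf1+y)^\top g_T+\lambda\|g_T\|^2-g_T^\top Lg_T.$$
Expand this using $L\mathbf1=2\cdot\mathbf1-y$, the identity $(1+\kappa)(\lambda-2)=1$, and (3). We obtain
$$\mathcal E_T=-\kappa|T|+\kappa^2\big(2\chi-R(w)\big)\le c_1\,e(M,T)-c_2|T|.$$
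Add the other terms of $\mathcal E(g)$ and substitute $|T|=n-|B|-|M|$:
$$\mathcal E(g)\le2a^2\beta+(c_2-\varepsilon a^2)|B|+(1-a)^2e(B,M)+(c_2-\varepsilon)|M|+c_1e(M,T)-c_2n.$$
Since $c_2\ge\kappa>1/5>\varepsilon$, all coefficients except that of $n$ are nonnegative. So (2) gives
$$\mathcal E(g)\le\big[(\lambda+1)a^2-4a+2-2\varepsilon+4c_1+3c_2\big]\beta-c_2n.$$
The bracket equals $c_0+4c_1+3c_2$. ∎

**Lemma B.3 (Arbitrary cuts).** *There is $w$ with $\|w\|_\infty\le1$ and $R(w)\ge2z\chi$.*

*Proof.* By additivity, assume that $G[T]$ is connected. If it is not a tree, then $\chi\le0$ and $w=0$ works. Otherwise $\chi=1$, and there are two cases.

- *The tree has at least three leaves.* Its leaves are pairwise nonadjacent and have $y_v=1$. Put $w=1/\lambda$ on the leaves and $w=0$ elsewhere. Then $R(w)\ge3/\lambda>2z$.

- *The tree is a path on $m\ge1$ vertices.* Put $w_i=(z^i+z^{m+1-i})/(1+z^{m+1})$ for $1\le i\le m$. Since $z+1/z=\lambda$, we have $\lambda w-Lw=y$. Therefore
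$$R(w)=y^\top w=\frac{2(z+z^m)}{1+z^{m+1}}\ge2z.\qquad∎$$

Apply Lemma B.2 with $\mu=z$ and $\nu=0$. Here $c_0=0.612038\ldots$, $c_1=0.025126\ldots$ and $c_2=0.232233\ldots$, and
$$N=\frac{303-4\sqrt2}{49}<6.06823.$$

**Lemma B.4 (Independent sets).** *If the cut comes from an independent set $I$, there is $w$ with $\|w\|_\infty\le1$ and $R(w)\ge0.432\,\chi+0.1576\,|T|$.*

*Proof.* We have $B\subseteq J$, and hence $M\subseteq I$. So a vertex of $T\cap I$ has no neighbour in $B\cup M$, and its degree in $G[T]$ is $3$. Every edge of $G[T]$ joins $I$ to $J$.

Again assume that $G[T]$ is connected, and let $m=|T\cap I|$. There are $3m$ edges, so $|T|=\chi+3m$ and $|T\cap J|=\chi+2m$. The required inequality becomes
$$R(w)\ge0.5896\,\chi+0.4728\,m.\tag{4}$$

- *$\chi=1$ and $m=0$.* The component is a single vertex. Taking $w=2/\lambda$ gives $R(w)=4/\lambda>0.5896$.

- *$\chi=1$ and $m=1$.* The component is a star with three leaves. Put $w=(\lambda-1)/5$ on the leaves and $w=(3-\lambda)/5$ at the centre. Then $\lambda w-Lw=y$, so $R(w)=(4\lambda-6)/5>1.0627$. The right side of (4) is $1.0624$.

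- *$\chi\le0$, or $\chi=1$ and $m\ge2$.* Put $w=-\kappa$ on $T\cap I$. At a vertex of $T\cap J$ with degree $j$ in $G[T]$, put $w=(2-j-j\kappa)/\lambda$. Then
$$R(w)=m(2\kappa-\lambda\kappa^2)+\frac1\lambda\sum_{v\in T\cap J}(2-j_v-j_v\kappa)^2.$$
At integer arguments, a convex function lies on or above the line through its values at $1$ and $2$. Thus
$$(2-j-j\kappa)^2\ge(2-j)(1-\kappa)^2+4(j-1)\kappa^2.$$
Over $T\cap J$ we have $\sum(2-j_v)=m+2\chi$ and $\sum(j_v-1)=m-\chi$. It follows that
$$R(w)\ge\Big(2\kappa-\lambda\kappa^2+\frac{(1-\kappa)^2+4\kappa^2}{\lambda}\Big)m+\frac{2(1-\kappa)^2-4\kappa^2}{\lambda}\,\chi.$$
The two coefficients are $0.57582\ldots$ and $0.38388\ldots$. This lower bound exceeds the right side of (4) by $(0.10302\ldots)m-(0.20571\ldots)\chi$, which is nonnegative in the present case. ∎

Apply Lemma B.2 with $\mu=0.216$ and $\nu=0.1576$. Now $c_1=0.033628\ldots$ and $c_2=0.247495\ldots$, so $N<6.0165$.

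### B.3 Degree 4

Here $\lambda=2\sqrt3$ and $\varepsilon=0.535898\ldots$. For $v\notin B$, let $k_v$ be the number of edges from $v$ to $B$. Then $\sum_{v\notin B}k_v\le3\beta$.

**Arbitrary cuts.** Put $g=1$ on $B$. Outside $B$, put $g_v=1.56$ if $k_v\le1$, and $g_v=1.47$ otherwise.

An edge with both endpoints outside $B$ contributes to $\mathcal E$ only if exactly one endpoint has $k_v\le1$. Charge its contribution $0.09^2$ to that endpoint. Then
$$\mathcal E(g)\le2\beta-\varepsilon|B|+\sum_{v\notin B}F(k_v),$$
where
$$F(k)=\begin{cases}0.56^2k+0.09^2(4-k)-1.56^2\varepsilon&k\le1,\\0.47^2k-1.47^2\varepsilon&k\ge2.\end{cases}$$
Rounded up, the values $F(0),\dots,F(4)$ are
$$-1.2717,\quad-0.9662,\quad-0.7162,\quad-0.4953,\quad-0.2744.$$
So $F(k)\le k/4-1.2162$, and
$$\mathcal E(g)\le2.75\,\beta+(1.2162-\varepsilon)|B|-1.2162\,n\le3.43031\,\beta-1.2162\,n.$$
Lemma B.1 applies with $N=2.8206$.

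**Independent sets.** Put $g=1$ on $B$ and $g=1.8$ on $J\setminus B$. For $v\in I$, put $g_v=(7.2-0.8k_v)/\lambda$.

Every cut edge has exactly one endpoint in $I$. The terms of $\mathcal E(g)$ that involve a given $v\in I$ sum to $F(k_v)$, where now
$$F(k)=k+3.24(4-k)-\frac{(7.2-0.8k)^2}{\lambda}.$$
Rounded up, the values $F(0),\dots,F(4)$ are
$$-2.0049,\quad-1.1041,\quad-0.5728,\quad-0.4110,\quad-0.6188.$$
So $F(k)\le0.1618k-0.8964$, and
$$
\begin{aligned}
\mathcal E(g)&\le2\beta-\varepsilon|B|-3.24\varepsilon(|J|-|B|)+0.4854\,\beta-0.8964|I|\\
&\le(2.4854+2.24\varepsilon)\beta-3.24\varepsilon|J|-0.8964|I|.
\end{aligned}
$$
By (1), $|I|=n/2-\beta/8$ and $|J|=n/2+\beta/8$. Substituting gives
$$\mathcal E(g)\le3.58083\,\beta-1.31635\,n.$$
Lemma B.1 applies with $N=2.7203$. This completes the proof of Theorem 2.3. ∎

### B.4 Proof of Corollary 2.5

A cut fraction above $17/18$ means that $n>6\beta$. A loopless cubic multigraph has an even number of vertices, so $n\ge6\beta+2$. Section B.2 with $\delta=0$ gives $n\le6.06823\,\beta$. Hence $\beta\ge30$ and $n\ge182$. ∎
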